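\documentclass[a4paper,12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[a4paper,total={6in,9in}]{geometry}
\usepackage[colorlinks,citecolor=blue]{hyperref}
\setlist[enumerate]{label=(\alph*),font=\normalfont,topsep=1ex,parsep=0ex}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Id}{\operatorname{Id}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dom}{dom}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{algorithm}[definition]{Algorithm}
\newtheorem{assumption}[definition]{Assumption}
\theoremstyle{plain}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{corollary}[definition]{Corollary}

\begin{document}

\title{\bfseries\scshape Model-Based Proximal Quasi-Newton Methods with Unbounded Metrics: Sharp Conditions for Convergence of the Iterates}
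\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\small\textbf{Abstract.}
Jia proved that a model-based proximal quasi-Newton method converges under the Kurdyka--{\L}ojasiewicz (KL) property if the model error is smooth and the metrics come from a continuous generator. Such metrics are bounded near every accumulation point. We analyze the same method with nonsmooth model errors and with metrics whose norms and condition numbers may tend to infinity. First, we give a series criterion on the spectral bounds and the desingularization function that is necessary and sufficient for a guarantee of convergence. For a KL exponent $\theta\ge 1/2$ and $\|H_k\|=O(k^p)$ it reads $p<2(1-\theta)$. Second, we show that much faster growth is allowed on semialgebraic problems if the metrics are dominated by a possibly singular generator in which bounded semialgebraic arcs have finite length. The convexified Hessian of any $\mathcal C^1$ semialgebraic function is such a generator. For quadratically accurate models and objectives continuous on their domain, bounded runs with $\|H_k\|=O(k^2)$ then converge to a stationary point, whatever the KL exponent. The exponent $2$ is optimal, both for convergence and for stationarity.\par}

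\section{Introduction}

We study the problem
\begin{equation}\label{P}\tag{P}
\min_{x\in\R^n} f(x)
\end{equation}
for a proper lower semicontinuous function $f:\R^n\to\R\cup\{\infty\}$. Model-based methods \cite{DIL,MFO} replace $f$ near the iterate $x^k$ by a simpler function $f_{x^k}$. In the quasi-Newton version, the next iterate solves
\[
\min_x\ f_{x^k}(x)+\frac{\gamma_k}{2}\langle H_k(x-x^k),x-x^k\rangle ,
\]
where $H_k$ is positive definite and $\gamma_k$ is found by backtracking.

Jia \cite{Jia} argues that the matrices $H_k$ should not be assumed bounded, since already the second derivative of $|x|^a$, $1<a<2$, blows up at the minimizer. The main theorem of that paper \cite[Section~4.3]{Jia} states that the whole sequence converges to a stationary point under the following hypotheses: $f$ is bounded below and has the KL property at an accumulation point $x^*$; the error $g_{\bar x}:=f_{\bar x}-f$ is smooth with $\|\nabla g_{\bar x}(x)\|\le L\|x-\bar x\|$; and $H_k=H(x^k)$ for a continuous, uniformly positive definite generator $H$. The proof uses the bound on $H$ near $x^*$ that continuity provides. It therefore does not apply to metrics that blow up at the limit, such as the Hessian of $|x|^a$.

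Unbounded metrics have been treated in three other ways. In trust-region theory, Powell \cite{Powell} allows $\|H_k\|=O(k)$, and Toint \cite{Toint} requires $\sum_k1/(1+\max_{j\le k}\|H_j\|)=\infty$. Diouane, Habiboullah and Orban \cite{DHO} bring conditions of this type to proximal quasi-Newton methods. These results concern a stationarity measure and do not give convergence of the iterates. Within the KL framework of \cite{ABS}, Frankel, Garrigos and Peypouquet \cite{FGP} prove convergence of forward-backward iterates when $\sum_k1/\|H_k\|=\infty$ and $\sup_k\|H_k\|/\lambda_{\min}(H_{k+1})<\infty$. This allows the scale of the metrics to grow, but essentially keeps their conditioning bounded. Finally, Chen and So \cite{CS} and Chen, Fan and So \cite{CFS} use scaled KL inequalities for Bregman methods, where the singular geometry is that of the kernel.

Nonsmooth model errors have been studied as well. Drusvyatskiy, Ioffe and Lewis \cite{DIL} obtain subsequential convergence from bounds on the values of the error. Xu, Li and Pong \cite[Section~3.1]{XLP} recently proved convergence of the whole sequence from the KL property of $f$. They need only one-sided accuracy of the models, but they assume that $f$ is weakly convex, that the models are convex, and that the metrics are bounded multiples of the identity.

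Our aim is to determine how fast the metrics may degenerate before convergence of the iterates is lost.

\section{Contributions}

\textbf{An \emph{exact} spectral criterion.}
Suppose that we know only bounds $\mu_k\Id\preceq H_k\preceq M_k\Id$. Theorem~\ref{T:spectral} shows that the iterates have finite length if an explicit series converges. Theorem~\ref{T:converse} shows, for any bounds with $M_k\ge2\mu_k$, that otherwise the method can fail on a smooth convex function of two variables. The bounds need not be monotone and the desingularization function need not be a power. For bounded runs the criterion covers the conditions of \cite{FGP}, and it allows condition numbers to tend to infinity.

\textbf{\emph{Singular} generators.}
By that criterion, no growth rate $k^p$ with $p>0$ is safe for all polynomial objectives. Theorem~\ref{T:generator} shows that the situation changes when the metrics are dominated by an \emph{arc-integrable} generator, which may be discontinuous and locally unbounded. Quadratic growth is then safe for every semialgebraic objective. If $f$ is continuous on its domain, the limit is stationary, although we do not assume $\sum_k1/\|H_k\|=\infty$. Theorem~\ref{T:sharp} shows that both conclusions fail for every $p>2$. One consequence is convergence of a proximal Newton method with unbounded Hessians (Corollary~\ref{C:newton}).

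\textbf{No \emph{first-order} information on the models.}
We use only the values of the model error, and neither $f$ nor the models need any convexity. In particular, the sequential convergence theorem of \cite{Jia} holds without smoothness of $g_{\bar x}$ and without a generator (Corollary~\ref{C:jia}).

There is one restriction. When the metrics are unbounded, our stationarity statements require $f(x^k)\to f(x^*)$. This is automatic if $f$ is continuous on its domain.

\section{Preliminaries}

We follow the notation of \cite{RW}. The limiting subdifferential is $\partial f$, and $x$ is \emph{stationary} if $0\in\partial f(x)$. For a symmetric matrix $A\succeq0$ we put $\|v\|_A:=\langle Av,v\rangle^{1/2}$. For a $\mathcal C^1$ map $F$ with Jacobian $F'$, the linearization error is
\[
E_F(x,y):=F(y)-F(x)-F'(x)(y-x).
\]
A sequence has \emph{finite length} if $\sum_k\|x^{k+1}-x^k\|<\infty$. The letters $c$ and $C$ denote positive constants that do not depend on $k$.

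\begin{definition}[cf.\ \cite{Jia}]
A \emph{local model function} of $f$ at $\bar x\in\dom f$ is a proper lower semicontinuous function $f_{\bar x}$ with $\dom f_{\bar x}=\dom f$ and $f_{\bar x}(\bar x)=f(\bar x)$, such that $f_{\bar x}(x)-f(x)=o(\|x-\bar x\|)$ as $x\to\bar x$ in $\dom f$.
\end{definition}

The next lemma is a standard decrease principle; see, e.g., \cite{Ioffe}. The idea of applying such variational principles to model functions comes from \cite{DIL}.

\begin{lemma}\label{L:decrease}
Let $x\in\dom f$ and $D,\sigma>0$. Suppose that $\dist(0,\partial f(y))\ge\sigma$ whenever $\|y-x\|\le2D/\sigma$ and $f(x)-D<f(y)\le f(x)$. Then there is $y$ with $\|y-x\|\le2D/\sigma$ and $f(y)\le f(x)-D$.
\end{lemma}
\begin{proof}
The function $\max\{f,f(x)-D\}+\frac\sigma2\|\cdot-x\|$ is lower semicontinuous and coercive, so it has a minimizer $y$. Comparison with $x$ gives $\|y-x\|\le2D/\sigma$ and $f(y)\le f(x)$. If $f(y)>f(x)-D$, then $y$ locally minimizes $f+\frac\sigma2\|\cdot-x\|$. The sum rule \cite[Exercise~10.10]{RW} then gives $\dist(0,\partial f(y))\le\sigma/2$, a contradiction.
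\end{proof}

\begin{definition}
A \emph{desingularization function} is a continuous concave function $\varphi:[0,\eta]\to\R_+$ with $\varphi(0)=0$ that is $\mathcal C^1$ on $(0,\eta]$ with $\varphi'>0$. The function $f$ has the \emph{KL property} at $x^*$ if, for some such $\varphi$, we have $\varphi'(f(x)-f(x^*))\dist(0,\partial f(x))\ge1$ for all $x$ near $x^*$ with $0<f(x)-f(x^*)<\eta$. We call $\varphi$ \emph{normalized} if $\inf_t\sqrt t\,\varphi'(t)>0$.
\end{definition}

Adding $\sqrt t$ to $\varphi$ normalizes it and preserves the KL inequality. For normalized $\varphi$ we define, as in \cite[Section~3.2]{FGP},
\begin{equation}\label{E:rho}
\Psi(r):=\int_r^\eta\varphi'(t)^2\,dt,\qquad \rho:=\Psi^{-1}:[0,\infty)\to(0,\eta].
\end{equation}
Both functions are convex and strictly decreasing, and $\rho(t)\to0$ as $t\to\infty$. Moreover $\rho'=-1/\varphi'(\rho)^2$, so $\int_0^\infty\sqrt{-\rho'}=\varphi(\eta)$.

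We need two facts about series. First, let $S_k\ge1$ have increments $b_k=S_{k+1}-S_k\in[0,\bar b]$. Then $S_k\ge t/(1+\bar b)$ for $t\in[S_k,S_{k+1}]$. Hence every nonincreasing function $\chi\ge0$ satisfies
\begin{equation}\label{E:integral}
\sum_{j\ge k}b_j\chi(S_j)\le(1+\bar b)\int_{S_k/(1+\bar b)}^\infty\chi(t)\,dt.
\end{equation}
The second fact is a form of Stechkin's classical inequality.

\begin{lemma}\label{L:stechkin}
Let $Q:[1,\infty)\to\R_+$ be convex with $Q(t)\to0$ as $t\to\infty$. Then $\int_2^\infty\sqrt{Q(t)/t}\,dt\le8\int_1^\infty\sqrt{-Q'(t)}\,dt$.
\end{lemma}
\begin{proof}
The function $e:=-Q'_+$ is nonincreasing, so $Q(2^j)\le\sum_{i\ge j}2^ie(2^i)$. By subadditivity of the square root, the left-hand side is at most
\[
\sum_{j\ge1}2^{j/2}\sum_{i\ge j}2^{i/2}\sqrt{e(2^i)}\le4\sum_{i\ge1}2^i\sqrt{e(2^i)}\le8\int_1^\infty\sqrt e .\qedhere
\]
\end{proof}

Throughout, \emph{definable} means definable in a fixed polynomially bounded o-minimal structure on the real field. The semialgebraic sets and the globally subanalytic sets are two such structures. We use the following facts from \cite[Section~4]{vdDM}.
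\begin{enumerate}[(D1)]
\item A definable function on $(0,t_0)$ is monotone and $\mathcal C^2$ on some interval $(0,t_1)$.
\item A definable family of nonempty sets has a definable selection.
\item A definable function that tends to $0$ as $t\downarrow0$ is $O(t^\kappa)$ for some $\kappa>0$.
\end{enumerate}
An \emph{arc} is a bounded definable map $\pi$ from an interval $(0,t_0)$ to a Euclidean space. By (D1), $\|\pi'\|$ is integrable near $0$. Also, for small $t$, an arc lies either inside or outside any given definable set.

If a definable function $a$ is integrable near $0$, then $ta(t)\to0$. Indeed, the limit exists in $[-\infty,\infty]$ by (D1), and a nonzero limit contradicts integrability. Applying this to the derivatives of the arcs $\pi$ and $t\mapsto t\pi'(t)$ in turn gives
\begin{equation}\label{E:arc}
t\pi'(t)\to0\quad\text{and}\quad t^2\pi''(t)\to0\qquad\text{as }t\downarrow0 .
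\end{equation}

\begin{definition}
A definable map $G$ from $\R^n$ to the symmetric positive semidefinite matrices is an \emph{arc-integrable generator} if $t\mapsto\|\pi'(t)\|_{G(\pi(t))}$ is integrable near $0$ for every arc $\pi$ in $\R^n$.
\end{definition}

Locally bounded definable generators are arc-integrable, and so are sums of arc-integrable generators. Unbounded examples are given in Section~\ref{S:examples}.

\section{Algorithm and Convergence Analysis}

\subsection{Algorithm}

The method is that of \cite{Jia}, except that the matrices may be chosen freely.

\begin{algorithm}[Model proximal quasi-Newton method]\label{A:main}
Fix $\tau>1$, $\mu>0$, $0<\gamma_{\min}\le\gamma_{\max}$, $\delta\in(0,\frac12)$ and $x^0\in\dom f$. For $k=0,1,\dots$, as long as $x^k$ is not stationary:
\begin{enumerate}[1.]
\item Choose $\gamma_k^0\in[\gamma_{\min},\gamma_{\max}]$ and a symmetric matrix $H_k\succeq\mu\Id$.
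\item For $i=0,1,\dots$, put $\gamma_{k,i}:=\tau^{i+1}\gamma_k^0$ and compute a minimizer $x^{k,i}$ of $f_{x^k}+\frac{\gamma_{k,i}}2\|\cdot-x^k\|_{H_k}^2$. Stop at the first $i$ with
\begin{equation}\label{E:accept}
|f(x^{k,i})-f_{x^k}(x^{k,i})|\le\delta\frac{\gamma_{k,i}}2\|x^{k,i}-x^k\|_{H_k}^2 .
\end{equation}
\item For this $i$, put $\gamma_k:=\gamma_{k,i}$ and $x^{k+1}:=x^{k,i}$.
\end{enumerate}
\end{algorithm}

If each model has an affine minorant, the subproblems are solvable and Step~2 is finite. This is shown in \cite[Section~4.1]{Jia} by an argument that involves only the single matrix $H_k$. A finite run ends at a stationary point, so we consider infinite runs.

\begin{assumption}\label{As:basic}
Algorithm~\ref{A:main} generates an infinite sequence with an accumulation point $x^*$. We fix a bounded open set $U\ni x^*$ and put $I:=\{k\mid x^k\in U\}$. There are $L,\varepsilon>0$ and a function $\omega$, with $\omega(0)=0$ and $\omega(t)=o(t)$ as $t\downarrow0$, such that for all $k\in I$:
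\begin{enumerate}
\item $|f_{x^k}(x)-f(x)|\le\omega(\|x-x^k\|)$ for all $x\in\dom f$ with $\|x-x^k\|\le\varepsilon$;
\item $f_{x^k}(x)\ge-L(1+\|x-x^k\|^2)$ for all $x$.
\end{enumerate}
The models are \emph{quadratically accurate} if one can take $\omega(t)=Lt^2$.
\end{assumption}

Working on the index set $I$, as in \cite{JKM,Jia}, avoids assuming that the iterates are bounded. For a bounded run, $U$ may contain all iterates, and then $I=\N$. The hypotheses of \cite{Jia} recalled in the introduction imply Assumption~\ref{As:basic} with quadratically accurate models, because there $|g_{\bar x}(x)|\le\frac L2\|x-\bar x\|^2$ and $f$ is bounded below.

We write $s^k:=x^{k+1}-x^k$ and $\Delta_k:=f(x^k)-f(x^{k+1})$, and we define the predicted decrease
\[
P_k(\gamma):=f(x^k)-\inf_x\Big\{f_{x^k}(x)+\frac\gamma2\|x-x^k\|_{H_k}^2\Big\}.
\]
It is nonnegative and nonincreasing in $\gamma$. The test \eqref{E:accept} gives
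\begin{equation}\label{E:descent}
\Delta_k\ge P_k(\gamma_k)+\frac{1-\delta}2\gamma_k\|s^k\|_{H_k}^2 .
\end{equation}
We have $s^k\ne0$, since otherwise $f(x)\ge f(x^k)-o(\|x-x^k\|)$ and $x^k$ would be stationary. Thus $f(x^k)$ decreases strictly to a limit $f^*$, and $f^*\ge f(x^*)$ by lower semicontinuity. In particular $x^*\in\dom f$ and $\sum_k\Delta_k<\infty$. We put $r_k:=f(x^k)-f^*>0$.

The first lemma shows that backtracking loses little of the predicted decrease. As in \cite{KM,Jia}, the information comes from the rejected trial points.

\begin{lemma}\label{L:backtrack}
Let Assumption~\ref{As:basic} hold.
\begin{enumerate}
\item If the models are quadratically accurate, then $\sup_{k\in I}\gamma_k<\infty$.
\item For every $\xi>0$ there is $\bar\gamma\ge\tau\gamma_{\max}$ with $\Delta_k\ge P_k(\bar\gamma)-\xi/\bar\gamma$ for all $k\in I$.
\end{enumerate}
\end{lemma}
\begin{proof}
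Let $k\in I$, $\gamma=\gamma_{k,i}$ and $d=x^{k,i}-x^k$. Comparing $x^{k,i}$ with $x^k$ in the subproblem gives $(\gamma\mu/2-L)\|d\|^2\le f(x^0)+L$. So $d\to0$ as $\gamma\to\infty$, uniformly in $k\in I$. If the trial is rejected and $\|d\|\le\varepsilon$, then
\begin{equation}\label{E:reject}
\frac{\delta\gamma}2\|d\|_{H_k}^2<\omega(\|d\|).
\end{equation}
For $\omega(t)=Lt^2$ this forces $\gamma<2L/(\delta\mu)$. The rejected parameters are therefore bounded, which proves (a).

For (b), put $\zeta:=\sqrt{2\xi}/\tau$. Choose $\bar\gamma\ge\tau\gamma_{\max}$ so large that $\gamma>\bar\gamma/\tau$ implies $\|d\|\le\varepsilon$ and $\omega(\|d\|)\le\frac12\delta\zeta\sqrt\mu\,\|d\|$. If such a trial is rejected, \eqref{E:reject} gives $\gamma\|d\|_{H_k}\le\zeta$. Inserting $x^{k,i}$ into the next subproblem, we get
\[
P_k(\tau\gamma)\ge P_k(\gamma)-\frac{(\tau-1)\gamma}2\|d\|_{H_k}^2\ge P_k(\gamma)-\frac{(\tau-1)\zeta^2}{2\gamma}.
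\]
If $\gamma_k\le\bar\gamma$, the claim follows from \eqref{E:descent}. Otherwise let $i$ be the last index with $\gamma_{k,i}\le\bar\gamma$. Then $\gamma_{k,i}>\bar\gamma/\tau$, so $\sum_{j\ge i}1/\gamma_{k,j}\le\tau^2/((\tau-1)\bar\gamma)$. Summing over the rejected trials $j\ge i$ gives
\[
\Delta_k\ge P_k(\gamma_k)\ge P_k(\gamma_{k,i})-\frac{\tau^2\zeta^2}{2\bar\gamma}\ge P_k(\bar\gamma)-\frac\xi{\bar\gamma}.\qedhere
\]
\end{proof}

\subsection{Subsequential Convergence Analysis}

\begin{proposition}\label{P:sub}
Let Assumption~\ref{As:basic} hold.
\begin{enumerate}
\item If $f^*=f(x^*)$ and $x^*$ is not stationary, then there are $c>0$ and a neighborhood $V$ of $x^*$ such that $\Delta_k\ge c/(\gamma_k\|H_k\|)$ for all large $k$ with $x^k\in V$.
\item If $(H_k)$ is bounded along some subsequence on which $x^k\to x^*$, then $f^*=f(x^*)$ and $x^*$ is stationary.
\end{enumerate}
\end{proposition}
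\begin{proof}
(a) The graph of $\partial f$ is closed under $f$-attentive convergence \cite[Proposition~8.7]{RW}. So there is $\sigma>0$ such that $\dist(0,\partial f(y))\ge\sigma$ whenever $\|y-x^*\|<\sigma$ and $|f(y)-f^*|<\sigma$. Choose $D_0\in(0,\sigma)$ such that $2D_0/\sigma<\min\{\varepsilon,\sigma/2\}$ and $\omega(t)\le\sigma t/4$ on $[0,2D_0/\sigma]$. Put $V:=\{x\in U\mid\|x-x^*\|<\sigma/2\}$.

Let $x^k\in V$, $r_k<\sigma$ and $0<D\le D_0$. Lemma~\ref{L:decrease} applies at $x^k$, and the point it provides shows that
\[
P_k(\gamma)\ge D-\frac D2-\frac{2\gamma\|H_k\|D^2}{\sigma^2}.
\]
Put $c:=\frac14\min\{\sigma^2/8,\,D_0\gamma_{\min}\mu\}$ and $D:=4c/(\gamma\|H_k\|)$. This yields
\begin{equation}\label{E:nonstat}
P_k(\gamma)\ge\frac c{\gamma\|H_k\|}\qquad\text{for all }\gamma\ge\gamma_{\min},
\end{equation}
and (a) follows from \eqref{E:descent}.

(b) Let $\|H_k\|\le M$ along the subsequence, and take $\xi$ and $\bar\gamma$ as in Lemma~\ref{L:backtrack}(b). Inserting $x^*$ into the definition of $P_k(\bar\gamma)$ gives $\Delta_k\ge f(x^k)-f(x^*)-\xi/\bar\gamma-o(1)$ along the subsequence. Hence $f^*-f(x^*)\le\xi/\gamma_{\min}$ for every $\xi>0$, so $f^*=f(x^*)$. If $x^*$ were not stationary, then \eqref{E:nonstat} and the choice $\xi=c/(2M)$ would give $\Delta_k\ge c/(2M\bar\gamma)$ infinitely often. This contradicts $\Delta_k\to0$.
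\end{proof}

\subsection{Sequential Convergence Analysis}

The usual KL argument needs a relative error condition with a uniform constant, which is not available here. Instead we first bound $r_k$, and then deduce finite length from the following lemma.

\begin{lemma}\label{L:length}
Let Assumption~\ref{As:basic} hold. Suppose that $b_k>0$ and $\|s^k\|^2\le Cb_k\Delta_k$ for $k\in I$. Put $b_k:=0$ for $k\notin I$, and $S_k:=1+\sum_{j<k}b_j$. If $\sum_kb_k\sqrt{r_k/S_k}<\infty$, then $(x^k)$ has finite length and converges to $x^*$, and for all large $k$,
\begin{equation}\label{E:tail}
\|x^k-x^*\|\le\sqrt C\Big(\sqrt{S_kr_k}+\sum_{j\ge k}b_j\sqrt{r_j/S_j}\Big).
\end{equation}
\end{lemma}
\begin{proof}
We have $\Delta_k/(2\sqrt{r_k})\le\sqrt{r_k}-\sqrt{r_{k+1}}$ and $\sqrt{S_{k+1}}-\sqrt{S_k}\le b_k/(2\sqrt{S_k})$. Hence, for every $k$,
\begin{align*}
\sqrt{b_k\Delta_k}&\le\frac{b_k}2\sqrt{\frac{r_k}{S_k}}+\frac{\Delta_k}2\sqrt{\frac{S_k}{r_k}}
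\le\frac{b_k}2\sqrt{\frac{r_k}{S_k}}+\sqrt{S_k}\big(\sqrt{r_k}-\sqrt{r_{k+1}}\big)\\
&\le b_k\sqrt{\frac{r_k}{S_k}}+\sqrt{S_kr_k}-\sqrt{S_{k+1}r_{k+1}} .
\end{align*}
Summation gives $\sum_{k\in I}\|s^k\|<\infty$. Choose $a>0$ such that $U$ contains the ball of radius $2a$ about $x^*$. Choose $m$ with $\|x^m-x^*\|<a$ and $\sum_{k\in I,\,k\ge m}\|s^k\|<a$. By induction, every $k\ge m$ belongs to $I$. So the sequence has finite length, and its limit is $x^*$. Summing the display from $k\ge m$ onwards gives \eqref{E:tail}.
\end{proof}

\subsubsection{Metrics with given spectral bounds}

\begin{assumption}\label{As:KL}
The models are quadratically accurate, and there is a desingularization function $\varphi$ such that
\[
\varphi'(f(x)-f^*)\dist(0,\partial f(x))\ge1\quad\text{whenever }\dist(x,U)<\varepsilon\text{ and }0<f(x)-f^*<\eta .
\]
\end{assumption}

This inequality holds for small $U$ and $\varepsilon$ if $f^*=f(x^*)$ and $f$ has the KL property at $x^*$. Now suppose that the run is bounded, and that $f$ equals $f^*$ and has the KL property at every accumulation point. Then the inequality holds on a neighborhood of the set of accumulation points \cite[Lemma~6]{BST}, so $I$ can be taken to contain all large $k$.

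Let $\mu\le\mu_k\le M_k$ be numbers with $\mu_k\Id\preceq H_k\preceq M_k\Id$ for $k\in I$, and put
\[
S_k:=1+\sum_{j\in I,\,j<k}\frac1{\mu_j},\qquad T_k:=\sum_{j\in I,\,j<k}\frac1{M_j}.
\]
With $\rho$ from \eqref{E:rho}, our criterion is
\begin{equation}\label{C}\tag{C}
\sum_{k\in I}\frac1{\mu_k}\sqrt{\frac{\rho(cT_k)}{S_k}}<\infty\qquad\text{for every }c>0 .
\end{equation}

\begin{theorem}\label{T:spectral}
Let Assumptions~\ref{As:basic} and~\ref{As:KL} hold with a normalized $\varphi$. Then $r_k\le2\rho(cT_k)$ for some $c>0$ and all large $k$. If \eqref{C} holds, then $(x^k)$ has finite length and converges to $x^*$. If in addition $T_k\to\infty$ and $f^*=f(x^*)$, then $x^*$ is stationary.
\end{theorem}
\begin{proof}
Let $k\in I$ be so large that $r_k<\eta$ and $2\varphi(r_k/2)<\varepsilon$. Put $\sigma_k:=1/\varphi'(r_k/2)$ and let $0<D\le r_k/2$. Concavity of $\varphi$ gives $2D/\sigma_k\le2\varphi(r_k/2)<\varepsilon$. Since $\varphi'$ is nonincreasing, Assumption~\ref{As:KL} allows us to apply Lemma~\ref{L:decrease} at $x^k$ with $\sigma=\sigma_k$. Using \eqref{E:descent}, Lemma~\ref{L:backtrack}(a) and $M_k\ge\mu$, we obtain
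\[
\Delta_k\ge P_k(\gamma_k)\ge D-\Big(L+\frac{\gamma_kM_k}2\Big)\frac{4D^2}{\sigma_k^2}\ge D-\frac{CM_kD^2}{\sigma_k^2}.
\]
The choice $D=\frac12\min\{r_k,\sigma_k^2/(CM_k)\}$ gives
\begin{equation}\label{E:key}
\Delta_k\ge\frac14\min\Big\{r_k,\frac{\sigma_k^2}{CM_k}\Big\}.
\end{equation}
So far we have not used normalization. It implies $\sigma_k^2=O(r_k)$, and hence $\Delta_k\ge2c\sigma_k^2/M_k$ for some $c>0$ and all $k\in I$ from some index $k_0$ on. For these $k$,
\[
\Psi(r_{k+1}/2)-\Psi(r_k/2)\ge\frac{\Delta_k}{2\sigma_k^2}\ge\frac c{M_k}.
\]
For $k\ge k_0$ outside $I$, the left-hand side is nonnegative. Decrease $c$ so that $\Psi(r_{k_0}/2)\ge cT_{k_0}$. Then $\Psi(r_k/2)\ge cT_k$ for all $k\ge k_0$, which is the first claim.

By \eqref{E:descent}, $\|s^k\|^2\le C\Delta_k/\mu_k$ on $I$. So under \eqref{C}, Lemma~\ref{L:length} applies with $b_k=1/\mu_k$. Finally, suppose that $f^*=f(x^*)$ and that the limit $x^*$ is not stationary. Proposition~\ref{P:sub}(a) and Lemma~\ref{L:backtrack}(a) give $1/M_k\le C\Delta_k$ for large $k$, so $(T_k)$ is bounded.
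\end{proof}

The second part of the next corollary contains the sequential convergence theorem of \cite{Jia}.

\begin{corollary}\label{C:jia}
If $\liminf_kT_k/S_k>0$, then \eqref{C} holds for every normalized $\varphi$. In particular, let Assumption~\ref{As:basic} hold with quadratically accurate models, let $\sup_{k\in I}\|H_k\|<\infty$, and let $f$ have the KL property at $x^*$. Then $(x^k)$ has finite length and converges to $x^*$, which is stationary.
\end{corollary}
\begin{proof}
By Lemma~\ref{L:stechkin}, $\int_0^\infty\sqrt{\rho(ct)/t}\,dt<\infty$ for every $c>0$. The first claim now follows from \eqref{E:integral}. For the second, Proposition~\ref{P:sub}(b) shows that $f^*=f(x^*)$ and that $x^*$ is stationary. Shrink $U$ and $\varepsilon$, normalize $\varphi$, and apply Theorem~\ref{T:spectral} with constant $\mu_k$ and $M_k$.
\end{proof}

\begin{corollary}\label{C:rates}
Let Assumptions~\ref{As:basic} and~\ref{As:KL} hold with $\varphi(t)=Ct^{1-\theta}$. Suppose that $I$ contains all large $k$ and that $\|H_k\|=O(k^p)$ with $p\ge0$. In each of the following cases, $(x^k)$ has finite length and converges to $x^*$, which is stationary if $f^*=f(x^*)$.
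\begin{enumerate}[(i)]
\item $\theta\in[0,\frac12)$ and $p\le1$. Then $r_k$ and $\|x^k-x^*\|$ are $O(k^{-N})$ for every $N$.
\item $\theta=\frac12$ and $p<1$. Then both are $O(\exp(-ck^{1-p}))$ for some $c>0$.
\item $\theta\in(\frac12,1)$ and $p<2(1-\theta)$. Then
\[
r_k=O\big(k^{-\frac{1-p}{2\theta-1}}\big),\qquad\|x^k-x^*\|=O\big(k^{-\frac{1-\theta-p/2}{2\theta-1}}\big).
\]
\end{enumerate}
\end{corollary}
\begin{proof}
Take $\mu_k=\mu$ and $M_k=C(k+1)^p$. Then $S_k$ is of order $k$, and $T_k$ is of order $k^{1-p}$ if $p<1$. The function $\rho$ decays exponentially in case (ii) and like $t^{-1/(2\theta-1)}$ in case (iii). Both cases follow from Theorem~\ref{T:spectral} and \eqref{E:tail}.

In case (i), \eqref{E:key} gives $\Delta_k\ge c\min\{r_k,r_k^{2\theta}/k\}$. For any $N$, this is at least $Nr_k/k$ when $k$ is large. Hence $r_k=O(k^{-N})$, and Lemma~\ref{L:length} applies. Stationarity follows as in Theorem~\ref{T:spectral}.
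\end{proof}

For $p=0$, cases (ii) and (iii) give the usual KL rates.

\subsubsection{Metrics dominated by a singular generator}

We now use information about the directions in which $H_k$ is large. We also allow models that are not quadratically accurate, since linearizing a function with unbounded Hessian produces such models. The parameters $\gamma_k$ may then be unbounded, and we measure time by the accumulated stepsize
\[
\Gamma_k:=1+\sum_{j\in I,\,j<k}\frac1{\gamma_j}.
\]

\begin{assumption}\label{As:def}
The function $f$ is definable. There are a definable $\mathcal C^1$ map $F:\R^n\to\R^m$, an arc-integrable generator $G$ and a constant $K$ such that for all $k\in I$:
\begin{enumerate}
\item $|f_{x^k}(x)-f(x)|\le\|E_F(x^k,x)\|$ for all $x\in\dom f$ with $\|x-x^k\|\le\varepsilon$;
\item $H_k\preceq G(x^k)$;
\item $\|H_k\|\le K\Gamma_k^2$.
\end{enumerate}
\end{assumption}

Condition (a) implies Assumption~\ref{As:basic}(a). Quadratically accurate models satisfy it with $F=L\|\cdot\|^2$. For such models and $I=\N$, Lemma~\ref{L:backtrack}(a) shows that (c) is equivalent to $\|H_k\|=O(k^2)$.

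The main tool is a second-order {\L}ojasiewicz inequality. It says that a lower level of $f$ can be reached by a step that is short in the metric $G$, up to a small Euclidean correction. Testing the inequality along a worst-case definable curve is the idea behind Kurdyka's proof of the KL inequality \cite{Kurdyka}. Here we also control the curvature of that curve.

\begin{lemma}\label{L:second}
Let $f$ be definable, $F$ definable and $\mathcal C^1$, and $G$ arc-integrable. Let $B$ be a closed ball and $f^*\in\R$. Then there are $\vartheta,\bar r\in(0,1)$ with the following property. If $x\in B$, $r:=f(x)-f^*\in(0,\bar r)$ and $0<D\le r/2$, then there are $y,v\in\R^n$ with $f(y)\le f(x)-D$ and
\begin{equation}\label{E:second}
\|v\|+\|v\|_{G(x)}\le r^{-\vartheta},\qquad\|y-x+Dv\|+\|E_F(x,y)\|\le D^2r^{-1-\vartheta}.
\end{equation}
\end{lemma}
\begin{proof}
For $x\in B$ with $r=f(x)-f^*\in(0,1)$ and for $0<D\le r/2$, let $\Lambda(x,D)\in[0,\infty]$ be the infimum of
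\[
r\big(\|v\|+\|v\|_{G(x)}\big)+\frac{r^2}{D^2}\big(\|y-x+Dv\|+\|E_F(x,y)\|\big)
\]
over all $v$ and all $y$ with $f(y)\le f(x)-D$. With the convention $\sup\emptyset=0$, put
\[
W(r):=\sup\big\{\min\{1,\Lambda(x,D)\}\ \big|\ x\in B,\ f(x)=f^*+r,\ 0<D\le r/2\big\}.
\]
The function $W$ is definable. It suffices to show that $W(r)\to0$ as $r\downarrow0$. Indeed, (D3) then gives $W(r)<r^{1-\vartheta}<1$ for some $\vartheta\in(0,1)$ and all small $r$, and this implies \eqref{E:second}.

Suppose that $W$ does not tend to $0$. By (D1), there is $\kappa>0$ with $W(r)>\kappa$ for all small $r$. By (D2), there are an arc $\pi$ in $B$ and a definable function $D(r)\in(0,r/2]$ such that
\[
f(\pi(r))=f^*+r\quad\text{and}\quad\Lambda(\pi(r),D(r))>\kappa
\]
for all small $r$. Write $D=D(r)$, and take $x:=\pi(r)$, $y:=\pi(r-D)$ and $v:=\pi'(r)$. Then $f(y)=f(x)-D$.

As a function of $r$, the quantity $\|v\|+\|v\|_{G(x)}$ is definable and integrable near $0$. It is therefore $o(1/r)$. Next, apply Taylor's formula on $[r-D,r]\subset[r/2,r]$ to the arcs $\pi$ and $F\circ\pi$. By \eqref{E:arc},
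\[
y-x+Dv=o(D^2/r^2),\qquad F(y)-F(x)+D\,F'(x)v=o(D^2/r^2).
\]
Since $F'$ is bounded on $B$, it follows that $E_F(x,y)=o(D^2/r^2)$. Thus $\Lambda(\pi(r),D(r))\to0$, a contradiction.
\end{proof}

\begin{theorem}\label{T:generator}
Let Assumptions~\ref{As:basic} and~\ref{As:def} hold. Then $(x^k)$ has finite length and converges to $x^*$, and for some $\vartheta\in(0,1)$,
\[
r_k=O\big(\Gamma_k^{-1/\vartheta}\big),\qquad\|x^k-x^*\|=O\big(\Gamma_k^{-\frac{1-\vartheta}{2\vartheta}}\big).
\]
If $f^*=f(x^*)$, in particular if $f$ is continuous on its domain, then $x^*$ is stationary.
\end{theorem}
\begin{proof}
Take $\vartheta$ and $\bar r$ from Lemma~\ref{L:second} for a ball $B\supset U$. Choose $k_0$ with $r_{k_0}<\bar r$ and $r_{k_0}^{1-\vartheta}\le\varepsilon$. Put $z_k:=r_k^{-\vartheta}$ for all $k$, and $b_k:=1/\gamma_k\le1/\gamma_{\min}$ for $k\in I$.

\emph{Decrease in one step.} Let $k\in I$, $k\ge k_0$ and $0<D\le r_k/2$. Take $y$ and $v$ from Lemma~\ref{L:second} at $x=x^k$. Then $\|y-x^k\|\le r_k^{1-\vartheta}\le\varepsilon$. By Assumption~\ref{As:def}(b) and (c),
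\[
\tfrac12\|y-x^k\|_{H_k}^2\le D^2\|v\|_{G(x^k)}^2+K\Gamma_k^2\|y-x^k+Dv\|^2 .
\]
Insert $y$ into the definition of $P_k(\gamma_k)$. By \eqref{E:descent}, \eqref{E:second} and Assumption~\ref{As:def}(a),
\begin{equation}\label{E:onestep}
\Delta_k\ge D\Big(1-Dr_k^{-1-\vartheta}-\gamma_kDr_k^{-2\vartheta}-K\gamma_k\Gamma_k^2D^3r_k^{-2-2\vartheta}\Big).
\end{equation}
We choose
\[
D:=c\,b_k\,r_k^{1+\vartheta}\min\big\{1,(z_k/\Gamma_k)^{2/3}\big\}.
\]
The three subtracted terms in \eqref{E:onestep} are then at most $cb_k$, $cr_k^{1-\vartheta}$ and $Kc^3b_k^2r_k^{1-\vartheta}$, respectively. Fix $c>0$, independent of $k$, so small that their sum is at most $\frac12$. Then $D\le cb_kr_k\le r_k/2$, as required, and $\Delta_k\ge D/2$. Convexity of $r\mapsto r^{-\vartheta}$ now gives
\begin{equation}\label{E:z}
z_{k+1}-z_k\ge\vartheta r_k^{-1-\vartheta}\Delta_k\ge\frac{c\vartheta}2\,b_k\min\big\{1,(z_k/\Gamma_k)^{2/3}\big\}.
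\end{equation}

\emph{Rate of the values.} Choose $\kappa\in(0,1]$ with $\kappa^{1/3}\le c\vartheta/2$ and $z_{k_0}\ge\kappa\Gamma_{k_0}$. We claim that $z_k\ge\kappa\Gamma_k$ for all $k\ge k_0$. Suppose this holds for some $k$. If $k\notin I$, then $z_{k+1}\ge z_k$ and $\Gamma_{k+1}=\Gamma_k$. If $k\in I$, then \eqref{E:z} gives
\[
z_{k+1}\ge\kappa\Gamma_k+\kappa^{1/3}b_k\kappa^{2/3}=\kappa\Gamma_{k+1}.
\]
This proves the claim, so $r_k\le(\kappa\Gamma_k)^{-1/\vartheta}$ for $k\ge k_0$.

\emph{Finite length.} By \eqref{E:descent}, $\|s^k\|^2\le2b_k\Delta_k/((1-\delta)\mu)$ on $I$. Since $\vartheta<1$, inequality \eqref{E:integral} gives, for $k\ge k_0$,
\[
\sum_{j\in I,\,j\ge k}b_j\sqrt{r_j/\Gamma_j}\le C\sum_{j\in I,\,j\ge k}b_j\Gamma_j^{-\frac{1+\vartheta}{2\vartheta}}=O\big(\Gamma_k^{-\frac{1-\vartheta}{2\vartheta}}\big).
\]
Lemma~\ref{L:length} yields finite length, convergence, and the rate of the iterates.

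\emph{Stationarity.} If $(\Gamma_k)$ is bounded, then so is $(H_k)_{k\in I}$, and Proposition~\ref{P:sub}(b) applies. Let therefore $\Gamma_k\to\infty$ and $f^*=f(x^*)$, and suppose that $x^*$ is not stationary. By Proposition~\ref{P:sub}(a), there is $c'>0$ such that for all large $k$,
\[
\Delta_k\ge c'\frac{b_k}{\Gamma_k^2}\ge c'\Big(\frac1{\Gamma_k}-\frac1{\Gamma_{k+1}}\Big).
\]
Summation gives $r_k\ge c'/\Gamma_k$. This contradicts $r_k=O(\Gamma_k^{-1/\vartheta})$.
\end{proof}

\subsection{Sharpness}

The counterexamples below use the exact models $f_{\bar x}=f$. These satisfy all hypotheses on the models made here and in \cite{Jia}, so the failure is caused by the metrics alone. The proofs are in the Appendix.

\begin{theorem}\label{T:converse}
Let $\varphi$ be a normalized desingularization function, and let $\mu\le\mu_k\le M_k/2$. Suppose that \eqref{C} fails for $I=\N$. Then there are a convex $\mathcal C^1$ function $f:\R^2\to\R_+$, a value $\gamma_{\min}=\gamma_{\max}$, a starting point, and matrices with $\mu_k\Id\preceq H_k\preceq M_k\Id$, for which Algorithm~\ref{A:main} with exact models generates a bounded sequence that does not converge. Assumptions~\ref{As:basic} and~\ref{As:KL} hold for this run with $I=\N$ and the given $\varphi$. If $\sum_k1/M_k<\infty$, then $\|\nabla f\|$ is moreover bounded away from $0$ on $\{f>f^*\}$.
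\end{theorem}

None of the ranges of $p$ in Corollary~\ref{C:rates} can therefore be enlarged. Indeed, take $\mu_k=\mu$ and $M_k=2\mu(k+1)^p$. For $\theta\ge\frac12$, condition \eqref{C} fails at $p=2(1-\theta)$. For $p>1$ it fails for every normalized $\varphi$, and by the last sentence of the theorem the resulting run satisfies Assumption~\ref{As:KL} with every exponent $\theta\in[0,1)$.

\begin{theorem}\label{T:sharp}
In each of the following cases there are a semialgebraic function $f\ge0$, continuous on its closed domain, and a semialgebraic generator $H\succeq\mu\Id$, for which Algorithm~\ref{A:main} with exact models, $\gamma_k=1$ and $H_k=H(x^k)$ has a bounded run with $\|H_k\|=O(k^p)$ and the stated properties.
\begin{enumerate}
\item For any $p>2$: $H$ is arc-integrable and the run does not converge.
\item For any $p>2$: $H$ is arc-integrable and the run converges to a nonstationary point.
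\item For any $p>0$: $f$ is a convex polynomial, $H(x)\preceq C(\Id+x_1^{-2}e_1e_1^T)$ for $x_1\neq0$, and the run does not converge.
\end{enumerate}
\end{theorem}

Parts (a) and (b) show that the exponent in Assumption~\ref{As:def}(c) is optimal. Part (c) shows that arc-integrability cannot be dropped, even for slowly growing metrics.

\section{Examples}\label{S:examples}

In this section all data are definable, and $q$ is a proper lower semicontinuous function with an affine minorant.

\subsection{Additive composite problems}

Let $f=q+h$ with $h\in\mathcal C^1(\R^n)$, and take the models
\begin{equation}\label{E:additive}
f_{\bar x}(x)=h(\bar x)+\langle\nabla h(\bar x),x-\bar x\rangle+q(x).
\end{equation}
On every bounded set $U$, they satisfy Assumption~\ref{As:basic}(b), and also Assumption~\ref{As:def}(a) with $F=h$. Let $\Omega$ be the definable open set of points near which $h$ is $\mathcal C^2$. It is dense, by cell decomposition \cite{vdDM}. We put $\nabla^2h:=0$ outside $\Omega$, and write $[\,\cdot\,]_+$ for the projection onto the positive semidefinite cone. The following generator is the one used in the experiments of \cite{Jia}, where $h$ is smooth.

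\begin{proposition}\label{P:hessian}
For every definable $h\in\mathcal C^1(\R^n)$, the generator $\mu\Id+[\nabla^2h]_+$ is arc-integrable.
\end{proposition}
\begin{proof}
It suffices to treat $[\nabla^2h]_+$ and arcs $\pi$ in $\Omega$. Every symmetric matrix $A$ satisfies $\|[A]_+v\|\le\|Av\|$. Hence
\[
\|\pi'\|_{[\nabla^2h(\pi)]_+}\le\big(\|\pi'\|\,\|\nabla^2h(\pi)\pi'\|\big)^{1/2}\le\|\pi'\|+\|(\nabla h\circ\pi)'\| .
\]
Both $\pi$ and $\nabla h\circ\pi$ are arcs, so the right-hand side is integrable near $0$.
\end{proof}

\begin{corollary}\label{C:newton}
Let $q$ be continuous on its domain and let $K>0$. Run Algorithm~\ref{A:main} with the models \eqref{E:additive} and $H_k=\mu\Id+B_k$, where $B_k$ is obtained from $\nabla^2h(x^k)$ by projecting each eigenvalue onto $\big[0,\,K(1+\sum_{j<k}1/\gamma_j)^2\big]$. Then every bounded infinite run has finite length and converges to a stationary point.
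\end{corollary}
\begin{proof}
Let $U$ contain all iterates. Then $H_k\preceq\mu\Id+[\nabla^2h(x^k)]_+$ and $\|H_k\|\le(\mu+K)\Gamma_k^2$. Apply Proposition~\ref{P:hessian} and Theorem~\ref{T:generator}.
\end{proof}

The cap on the eigenvalues uses only past stepsizes and no constant of the problem. The corollary applies to the losses $\sum_i|\langle a_i,x\rangle-b_i|^\alpha$ and $\sum_i(\langle a_i,x\rangle-b_i)_+^\alpha$ with rational $\alpha\in(1,2)$, whose Hessians are unbounded.

\subsection{Composite problems}

Let $f=q+h\circ A$, where $A$ is a $\mathcal C^1$ map and $h$ is locally Lipschitz with an affine minorant. The models
\[
f_{\bar x}(x)=h\big(A(\bar x)+A'(\bar x)(x-\bar x)\big)+q(x)
\]
satisfy Assumption~\ref{As:basic}(b). They satisfy Assumption~\ref{As:def}(a) with $F=\ell A$, where $\ell$ is a Lipschitz constant of $h$ on a sufficiently large ball. If $A'$ is locally Lipschitz, they are quadratically accurate. Their error is in general nonsmooth, for instance for the function $|x^4-1|$ discussed in \cite[Section~2]{Jia}.

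A natural metric here is the reweighted Gauss--Newton generator
\[
G(x)=\mu\Id+\sum_{i:\,A_i(x)\ne0}|A_i(x)|^{-\alpha}\,\nabla A_i(x)\nabla A_i(x)^T
\]
with rational $\alpha\in[0,2)$. It is arc-integrable. To see this, let $\pi$ be an arc and put $a:=A_i\circ\pi$. Near $0$, the $i$-th term contributes either $0$ or $|a|^{-\alpha/2}|a'|$. The latter is a multiple of the absolute derivative of the bounded monotone function $|a|^{1-\alpha/2}$, so it is integrable. Theorem~\ref{T:generator} thus covers all metrics with $\mu\Id\preceq H_k\preceq G(x^k)$ and $\|H_k\|\le K\Gamma_k^2$. By Theorem~\ref{T:sharp}(c), singularities of order $\alpha=2$ can destroy convergence.

\section{Conclusion}

The model proximal quasi-Newton method needs neither locally bounded metrics nor smooth model errors for its iterates to converge. If only spectral bounds are known, the admissible growth is described exactly by \eqref{C} and depends on the desingularization function. If the problem is definable and the metrics are dominated by an arc-integrable generator, quadratic growth is admissible for every KL exponent, and no larger power is. For unbounded metrics and objectives that are discontinuous on their domain, we have proved stationarity of the limit only under the condition $f(x^k)\to f(x^*)$.

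\section{Appendix}

With exact models the first trial point is always accepted. So $\gamma_{\min}=\gamma_{\max}=\gamma/\tau$ gives $\gamma_k=\gamma$ for all $k$.

\begin{proof}[Proof of Theorem~\ref{T:converse}]
Put $b_k:=1/\mu_k$ and $a_k:=1/M_k\le b_k/2$. The function $g:=\sqrt{-\rho'}$ is positive and nonincreasing. Fix $c>0$ for which the series in \eqref{C} diverges. Its divergence implies $S_k\to\infty$.

\emph{Step 1.} We find $\gamma>0$ and numbers $d_k\in(0,b_k/4]$ such that
\begin{equation}\label{E:goal}
\sum_k\sqrt{d_kb_k}\;g(t_{k+1})=\infty,\qquad\text{where }t_k:=\frac1\gamma\sum_{j<k}(a_j+d_j).
\end{equation}
If $(T_k)$ is bounded, take $\gamma=1$ and $d_k=b_k/(4S_k^2)$. Then $(t_k)$ is bounded by \eqref{E:integral}, and $\sum_kb_k/S_k\ge\sum_k\log(S_{k+1}/S_k)=\infty$. This gives \eqref{E:goal}.

Now let $T_k\to\infty$. Let $R$ be the piecewise linear function on $[1,\infty)$ with nodes $R(S_k)=\rho(cT_k)$. It decreases strictly to $0$, and $\int_1^\infty\sqrt{R(t)/t}\,dt=\infty$ by \eqref{E:integral}. Put $k_0:=0$, and let $k_{m+1}$ maximize
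\[
\frac{R(S_{k_m})-R(S_j)}{S_j-S_{k_m}}
\]
over $j>k_m$. The maximum exists because these quotients are positive and tend to $0$. Linear interpolation of $R$ at the nodes $S_{k_m}$ gives the greatest convex minorant $Q$ of $R$. It is positive and decreases strictly to $0$.

For $t\ge1$, the affine function $z\mapsto R(2t)(1-z/(2t))$ lies below $R$. Hence $Q(t)\ge R(2t)/2$, and so $\int_2^\infty\sqrt{Q(t)/t}\,dt=\infty$. With $Q_k:=Q(S_k)$, Lemma~\ref{L:stechkin} gives
\begin{equation}\label{E:Qdiv}
\sum_k\sqrt{b_k(Q_k-Q_{k+1})}=\int_1^\infty\sqrt{-Q'}=\infty .
\end{equation}

Put $y_k:=\Psi(Q_k)$. Then $y_0=0$ and $y_k\ge cT_k$, with equality at the indices $k_m$. The function $\Psi\circ Q$ is convex on $[S_{k_m},S_{k_{m+1}}]$. So among the indices $k_m\le k<k_{m+1}$, the quotient $(y_{k+1}-y_k)/b_k$ is largest at the last one, where it is at most $ca_k/b_k\le c$. Therefore
\[
d_k:=\frac{y_{k+1}-y_k}{4c}\in(0,b_k/4].
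\]
Take $\gamma:=4/c$. Then $t_k=cT_k/4+y_k/16\le y_k/2$. Since $y_k\to\infty$ with bounded increments, $t_{k+1}\le y_k$ for large $k$. For these $k$, convexity of $\rho$ gives
\[
Q_k-Q_{k+1}\le g(y_k)^2(y_{k+1}-y_k)\le4c\,d_k\,g(t_{k+1})^2 .
\]
Thus \eqref{E:Qdiv} implies \eqref{E:goal}.

\emph{Step 2.} Let $\psi:=\varphi^{-1}$ on $[0,\varphi(\eta)]$, continued to the right by its tangent. Then $\psi$ is convex and $\mathcal C^1$, and $\psi'(0)=0$ by normalization. Put $f(u,v):=\psi(|u|)$. Where $f>0$, we have $\|\nabla f\|=1/\varphi'(\min\{f,\eta\})$. So the inequality in Assumption~\ref{As:KL} holds on all of $\R^2$ for every level $f^*\ge0$.

For signs $\sigma_k\in\{\pm1\}$ to be chosen, define
\[
H_k:=(a_k\Id+w_kw_k^T)^{-1},\qquad w_k:=\big(\sqrt{d_k},\ \tfrac12\sigma_k\sqrt{b_k}\big)^T .
\]
The eigenvalues of $H_k^{-1}$ are $a_k$ and $a_k+d_k+b_k/4\le b_k$, so the spectral bounds hold. Start at $(u_0,v_0)=(\varphi(\eta),0)$ and use $\gamma_k=\gamma$. The subproblems are strongly convex. Their optimality conditions give $0<u_{k+1}<u_k$ and
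\[
u_{k+1}+(t_{k+1}-t_k)\psi'(u_{k+1})=u_k,\qquad v_{k+1}=v_k-\sigma_k\ell_k,\qquad\ell_k:=\frac{\sqrt{d_kb_k}}{2\gamma}\psi'(u_{k+1}).
\]
No iterate is stationary. The numbers $\ell_k$ are bounded and do not depend on the signs.

The function $z:=\varphi\circ\rho$ satisfies $z(0)=u_0$ and $-z'=\psi'(z)=g$. Since $g$ is nonincreasing,
\[
z(t_{k+1})+(t_{k+1}-t_k)\psi'(z(t_{k+1}))\le z(t_k).
\]
By monotonicity of $\psi'$ and induction, $u_k\ge z(t_k)$ for all $k$. Hence $\psi'(u_{k+1})\ge g(t_{k+1})$, and $\sum_k\ell_k=\infty$ by \eqref{E:goal}. Choose the signs so that $v_k$ increases until it exceeds $1$, then decreases until it is negative, and so on. The resulting sequence is bounded and does not converge.

If $(T_k)$ is bounded, then so is $(t_k)$, and $\inf_ku_k>0$. This gives the last assertion.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T:sharp}]
Let $J$ be the rotation of $\R^2$ by a right angle. Suppose that $v_0\ne0$ and
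\begin{equation}\label{E:spiral}
v_{k+1}=v_k+t_kJv_k,\qquad t_k>0,\qquad t_k\sim c/k .
\end{equation}
Each step multiplies the norm by $(1+t_k^2)^{1/2}$ and increases the argument by $\arctan t_k$. So the accumulation points of $(v_k)$ form a circle of positive radius, and $\sup_k\|v_k\|\le2$ if $v_0$ is small.

For an even integer $m\ge2$ and $u>0$, put $N(u):=(u^{-m}+1)^{-1/m}$ and $d(u):=u-N(u)$. Then $d(u)\sim u^{m+1}/m$ as $u\downarrow0$, and the recursion $u_{k+1}=N(u_k)$ gives $u_k^m\sim1/k$.

(a) Choose $m$ with $2+4/m\le p$. Write $x=(u,w,v)\in\R\times\R\times\R^2$. Let $f(x):=u^m$ on $Z:=\{w=u^2\}$, and $f:=\infty$ elsewhere. Points of $Z$ with $u>0$ are not stationary. Put
\[
\lambda(u):=\frac{mN(u)^{m-1}-d(u)}{2d(u)^3}\sim\frac{m^4}2\,u^{-2m-4},
\]
and choose $u_0\in(0,1]$ with $\lambda\ge1$ on $(0,u_0]$. On $Z_0:=\{x\in Z\mid0<u\le u_0,\ \|v\|\le2\}$, define $H$ by
\[
\|s\|_{H(x)}^2:=s_u^2+\lambda(u)\nu^2+\big\|s_v-\sqrt{\lambda(u)}\,\nu\,Jv\big\|^2,\qquad\nu:=s_w-2us_u .
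\]
Put $H:=\Id$ outside $Z_0$. If $x\in Z_0$ and $\|s\|_{H(x)}\le1$, then $|s_u|\le1$, $|s_w|\le3$ and $\|s_v\|\le3$. Thus $H\succeq\frac1{19}\Id$. The velocity of an arc $\pi$ in $Z_0$ has $\nu=0$, so $\|\pi'\|_{H(\pi)}\le\|\pi'\|$. Hence $H$ is arc-integrable.

A step $s$ from $x\in Z_0$ to a point of $Z$ has $\nu=s_u^2$. The solution of the subproblem therefore has $s_v=\sqrt{\lambda(u)}\,s_u^2Jv$, where $s_u$ minimizes the strongly convex function
\[
(u+s_u)^m+\tfrac12s_u^2+\tfrac12\lambda(u)s_u^4 .
\]
By the definition of $\lambda$, the minimizer is $s_u=-d(u)$. Start at $(u_0,u_0^2,v_0)$ with a small $v_0\ne0$. Then $u_{k+1}=N(u_k)$, and \eqref{E:spiral} holds with $t_k=\sqrt{\lambda(u_k)}\,d(u_k)^2\sim1/(\sqrt2\,k)$. The run stays in $Z_0$ and does not converge, and $\|H_k\|=O(\lambda(u_k))=O(k^{2+4/m})$.

(b) Choose a rational $\beta\in(1,p-1]$, and let $f(u):=|u+1|$ on $\R$. Put
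\[
H(u):=\big(u-(u^{-1/\beta}+1)^{-\beta}\big)^{-1}\quad\text{for }0<u\le1,
\]
and $H:=1$ elsewhere. Then $H\ge1$, and $H(u)\sim u^{-1-1/\beta}/\beta$ as $u\downarrow0$. Since $\beta>1$, the function $\sqrt H$ is locally integrable. Arcs in $\R$ are monotone near $0$, so $H$ is arc-integrable. From $u_0=1$, the method produces $u_{k+1}=u_k-1/H(u_k)$, that is, $u_k=(k+1)^{-\beta}$. Thus $H_k=O(k^{1+\beta})$, and the limit $0$ is not stationary.

(c) Choose $m$ with $2/m\le p$, and let $f(u,v):=u^m$ on $\R\times\R^2$. Put $\lambda(u):=mN(u)^{m-1}/d(u)\sim m^2u^{-2}$, and choose $u_0>0$ with $\lambda\ge1$ on $(0,u_0]$. For $0<u\le u_0$ and $\|v\|\le2$, define
\[
\|s\|_{H(x)}^2:=\lambda(u)s_u^2+\big\|s_v+\sqrt{\lambda(u)}\,s_uJv\big\|^2 ,
\]
and put $H:=\Id$ elsewhere. Then $H\succeq\frac1{10}\Id$, and the stated upper bound on $H$ holds. The subproblem is solved by $s_u=-d(u)$ and $s_v=\sqrt{\lambda(u)}\,d(u)Jv$. Starting at $(u_0,v_0)$ with a small $v_0\ne0$, we obtain \eqref{E:spiral} with $t_k\sim1/k$, and $\|H_k\|=O(k^{2/m})$.
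\end{proof}

\end{document}
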